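\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bsm}{{\boldsymbol{m}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bgamma}{{\boldsymbol{\gamma}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\mubar}{\overline{\mu}_N}
\newcommand{\cc}[1]{c_{#1,\bgamma,d}}
\newcommand{\CC}{C_{\bgamma,d}}
\newcommand{\zd}{\zeta_{\delta,d}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\loss}{loss}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
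\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\title[Error Bounds for Lattice Data Compression]{A Short Proof of the Error Bounds for Data Compression using Rank-1 Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The mean squared error of a smooth periodic model on a large data set can be approximated by a weighted sum over a small rank-1 lattice. Gnewuch, Harsha and Wnuk [arXiv:2409.13453] bounded the error of this approximation in weighted Wiener algebras and Korobov spaces, with rates that grow linearly in the smoothness. We give a short, self-contained proof of their bounds. The quadrature error is estimated only for a single trigonometric monomial, and the triangle inequality then covers both classes of functions. We obtain the Wiener bound with its original explicit constant, and the Korobov bound in a stronger form.
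\end{abstract}

\maketitle

\section{Introduction}

Suppose that a model $f_\btheta:[0,1]^d\to\R$ is to be fitted to responses $y_1,\dots,y_N\in\R$, observed at points $\bx_1,\dots,\bx_N\in[0,1]^d$. An optimization routine will repeatedly ask for the value of
\[
 \loss(f_\btheta)=\frac1N\sum_{n=1}^N f_\btheta^2(\bx_n)-\frac2N\sum_{n=1}^N y_nf_\btheta(\bx_n)+\frac1N\sum_{n=1}^Ny_n^2,
\]
and each request costs $N$ evaluations of the model. Dick and Feischl \cite{DF} proposed to use instead
\begin{equation}\label{eq:app}
 \app_L(f_\btheta)=\frac1L\sum_{\ell=0}^{L-1}f_\btheta^2(\bz_\ell)W_\ell-\frac2L\sum_{\ell=0}^{L-1}f_\btheta(\bz_\ell)W'_\ell+\frac1N\sum_{n=1}^Ny_n^2,
\end{equation}
with a digital net $\calZ=\{\bz_0,\dots,\bz_{L-1}\}$ of size $L\ll N$ and with weights $W_\ell,W'_\ell$ that are computed once from the data. The convergence rates they proved stay below $1$. Gnewuch, Harsha and Wnuk \cite{GHW} took a rank-1 lattice for $\calZ$ and derived the weights from a Fourier series truncated to a hyperbolic cross. Their main result is a pair of error bounds that yield arbitrarily high rates. Up to an arbitrarily small loss, the rate for smoothness $\alpha>1$ is
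\begin{itemize}
 \item $\frac\alpha2-\frac14$ in weighted Wiener algebras \cite[Theorem~3.8, Corollary~3.9]{GHW},
 \item $\frac{\alpha-1}2+\frac1{8\alpha}$ in weighted Korobov spaces \cite[Theorem~3.10, Corollary~3.11]{GHW}.
\end{itemize}

Our aim is a simpler proof of these bounds. The main task is to control the quadrature error of a product $g\phi_K$, where $g\in\{f_\btheta,f_\btheta^2\}$ and $\phi_K$ is a trigonometric polynomial built from the data. In \cite{GHW} this is done by estimating every Fourier coefficient of the product, separately for the two classes. We use instead that the error is subadditive in $g$. If $g$ is a single monomial, then $g\phi_K$ is just $\phi_K$ with shifted frequencies, and its norm can be read off. Summing over the monomials gives one estimate in terms of a Wiener norm of $g$ (Lemma~\ref{le:main}). We need it only at a smoothness below $\alpha-\frac12$, where that norm is finite for Korobov functions too. So the second class needs no quadrature estimate of its own.

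The tools are classical. Behind Lemma~\ref{le:main} is the usual proof of Young's convolution inequality for submultiplicative weights, cf.\ \cite[Section~11.1]{Gr}. The submultiplicativity \eqref{eq:sub} goes back to \cite{NSW} and is also used in \cite{GHW}. The tail estimate \eqref{eq:tail} is standard, cf.\ \cite{DTU}. We prove all three.

Section~\ref{se:weights} recalls the compression weights. Section~\ref{se:error} contains the whole proof, and shows that it also covers the other two frequency sets of \cite{GHW}. Section~\ref{se:comparison} compares it with the original proof and with work on lattice-based approximation. We do not change the algorithm, and so we do not revisit the cost of computing the weights.

\section{Derivation of compression weights}\label{se:weights}

The material of this section is due to \cite{DF,GHW}. Let $\omega_\bk(\bx):=\exp(2\pi i\,\bk\cdot\bx)$ for $\bk\in\Z^d$, and let $g=\sum_{\bk}\gh_\bk\omega_\bk$ with $\sum_\bk|\gh_\bk|<\infty$. For real coefficients $\calC=(c_n)_{n=1}^N$ and a finite set $K\subset\Z^d$ put
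\[
 \check\phi_\bk:=\frac1N\sum_{n=1}^Nc_n\omega_\bk(\bx_n),\qquad
 \phi_K:=\sum_{\bk\in K}\check\phi_\bk\,\omega_{-\bk},\qquad
 \mubar:=\frac1N\sum_{n=1}^N|c_n|.
\]
The data enter the estimates only through $|\check\phi_\bk|\le\mubar$. We denote the quadrature error of a point set $\calZ=\{\bz_0,\dots,\bz_{L-1}\}\subset[0,1]^d$ by
\[
 E(f):=\int_{[0,1]^d}f(\bx)\,\mathrm d\bx-\frac1L\sum_{\ell=0}^{L-1}f(\bz_\ell).
\]
Since $\frac1N\sum_nc_ng(\bx_n)=\sum_{\bk\in\Z^d}\gh_\bk\check\phi_\bk$ and $\int g\phi_K=\sum_{\bk\in K}\gh_\bk\check\phi_\bk$, we have
\begin{equation}\label{eq:split}
 \bigg|\frac1N\sum_{n=1}^Nc_ng(\bx_n)-\frac1L\sum_{\ell=0}^{L-1}g(\bz_\ell)\phi_K(\bz_\ell)\bigg|\le\err_1(g,\calC)+\err_2(g,\calC),
\end{equation}
where the truncation error and the approximation error are
\begin{equation}\label{eq:errs}
 \err_1(g,\calC):=\bigg|\sum_{\bk\notin K}\gh_\bk\check\phi_\bk\bigg|\le\mubar\sum_{\bk\notin K}|\gh_\bk|,
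 \qquad \err_2(g,\calC):=|E(g\phi_K)|.
\end{equation}
The weights $W_\ell$ and $W'_\ell$ in \eqref{eq:app} are the values $\phi_K(\bz_\ell)$ for $c_n=1$ and for $c_n=y_n$, respectively. Thus $|\loss(f_\btheta)-\app_L(f_\btheta)|$ is controlled by applying \eqref{eq:split} to $g=f_\btheta^2$ and to $g=f_\btheta$.

\section{Error analysis}\label{se:error}

Fix weights $\gamma_1,\dots,\gamma_d\in(0,1]$. For $s>1/2$ and $\bk\in\Z^d$ let
\[
 \eta(\bk):=\prod_{j=1}^d\max(1,|k_j|),\qquad
 r_s(\bk):=\prod_{j=1}^d\max\Big(1,\frac{|k_j|^{2s}}{\gamma_j}\Big)=\eta(\bk)^{2s}\prod_{j:\,k_j\ne0}\gamma_j^{-1}.
\]
The \textbf{weighted Wiener algebra} $\calA_s$ and the \textbf{weighted Korobov space} $H_s$ consist of the continuous periodic functions $f:[0,1]^d\to\mathbb C$ for which, respectively,
\[
 \|f\|_{\calA_s}:=\sum_{\bk\in\Z^d}\sqrt{r_s(\bk)}\,|\widehat f_\bk|
 \qquad\text{and}\qquad
 \|f\|_{H_s}:=\Big(\sum_{\bk\in\Z^d}r_s(\bk)|\widehat f_\bk|^2\Big)^{1/2}
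\]
is finite. The \textbf{weighted continuous hyperbolic cross} for smoothness $\alpha$ is
\[
 K_\nu:=\{\bk\in\Z^d:r_\alpha(\bk)\le\nu\},\qquad\nu>0.
\]
The worst-case integration error, and two constants from \cite{GHW}, are
\[
 e(H_s,\calZ):=\sup_{\|f\|_{H_s}\le1}|E(f)|,\qquad
 \cc{s}:=\prod_{j=1}^d\max(1,4^s\gamma_j)^{1/2},\qquad
 \zd:=[1+2\zeta(1+2\delta)]^{d/2},
\]
where $\delta>0$ and $\zeta$ is the Riemann zeta function.

\subsection{Truncation errors}

\begin{lemma}\label{le:trunc}
Let $\alpha>1/2$. There is a constant $D$, depending only on $\alpha$, $\bgamma$ and $d$, such that
\[
 \sum_{\bk\notin K_\nu}|\gh_\bk|\le
 \begin{cases}
  \nu^{-\frac12}\,\|g\|_{\calA_\alpha}&\text{for }g\in\calA_\alpha,\ \nu>0,\\[2pt]
  D\,(1+\log\nu)^{\frac{d-1}2}\,\nu^{-\frac12+\frac1{4\alpha}}\,\|g\|_{H_\alpha}&\text{for }g\in H_\alpha,\ \nu\ge1.
 \end{cases}
\]
\end{lemma}

\begin{proof}
The first bound holds because $r_\alpha>\nu$ outside $K_\nu$. By the Cauchy--Schwarz inequality, the second follows from
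\begin{equation}\label{eq:tail}
 \sum_{\bk\notin K_\nu}\frac1{r_\alpha(\bk)}\le D^2(1+\log\nu)^{d-1}\nu^{-1+\frac1{2\alpha}},
\end{equation}
which is an instance of the integral test. Indeed, $\bk\notin K_\nu$ implies $\eta(\bk)\ge e^a$, where $a:=\max\big(0,\frac1{2\alpha}\log(\gamma_1\cdots\gamma_d\,\nu)\big)\le\log\nu$. The unit cube with lower corner $(\max(1,|k_j|))_{j=1}^d$ belongs to at most $3^d$ frequencies $\bk$, and on it $\eta(\bk)\le x_1\cdots x_d\le2^d\eta(\bk)$. As $r_\alpha\ge\eta^{2\alpha}$, the sum in \eqref{eq:tail} is at most $3^d4^{\alpha d}$ times
\[
 \int_{\substack{\bx\in[1,\infty)^d\\ x_1\cdots x_d\ge e^a}}\frac{\mathrm d\bx}{(x_1\cdots x_d)^{2\alpha}}
 =\int_a^\infty\frac{u^{d-1}}{(d-1)!}\,e^{-(2\alpha-1)u}\,\mathrm du
 =O_{\alpha,d}\big((1+a)^{d-1}e^{-(2\alpha-1)a}\big),
\]
where we substituted $x_j=e^{u_j}$ and $u=u_1+\dots+u_d$. This gives \eqref{eq:tail}.
\end{proof}

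\subsection{Approximation errors}

The next lemma is our only estimate of $\err_2$. It holds for every point set $\calZ$.

\begin{lemma}\label{le:main}
Let $s>1/2$, $g\in\calA_s$, and let $K\subset\Z^d$ be finite. Then
\[
 \err_2(g,\calC)\le\mubar\,\cc{s}\,e(H_s,\calZ)\,\|g\|_{\calA_s}\Big(\sum_{\bk\in K}r_s(\bk)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For all $\bsm,\bk\in\Z^d$ we have
\begin{equation}\label{eq:sub}
 r_s(\bsm-\bk)\le\cc{s}^2\,r_s(\bsm)\,r_s(\bk).
\end{equation}
For the $j$-th factor this is trivial if one of $m_j$, $k_j$, $m_j-k_j$ is zero, and otherwise it follows from $|m_j-k_j|\le2|m_j||k_j|$. Since $\omega_\bsm\phi_K=\sum_{\bk\in K}\check\phi_\bk\,\omega_{\bsm-\bk}$, we get
\[
 \|\omega_\bsm\phi_K\|_{H_s}^2=\sum_{\bk\in K}|\check\phi_\bk|^2\,r_s(\bsm-\bk)\le\mubar^2\,\cc{s}^2\,r_s(\bsm)\sum_{\bk\in K}r_s(\bk).
\]
The Fourier series of $g$ converges uniformly, so the claim follows from
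\[
 |E(g\phi_K)|\le\sum_{\bsm\in\Z^d}|\gh_\bsm|\,|E(\omega_\bsm\phi_K)|\le e(H_s,\calZ)\sum_{\bsm\in\Z^d}|\gh_\bsm|\,\|\omega_\bsm\phi_K\|_{H_s}.\qedhere
\]
\end{proof}

\subsection{Rank-1 lattice point sets}

The rank-1 lattice with generating vector $\mathfrak g\in\Z^d$ has the points $\bz_\ell=\ell\mathfrak g/L\bmod1$. For prime $L$ and given $s>1/2$, the component-by-component construction yields a lattice that satisfies, for all $\tau\in(0,s-\frac12]$,
\begin{equation}\label{eq:cbc}
 e(H_s,\calZ)\le\frac{\CC(s,\tau)}{L^{s-\tau}},\qquad
 \CC(s,\tau):=2^{s-\tau}\prod_{j=1}^d\Big[1+2\gamma_j^{\frac1{2(s-\tau)}}\zeta\Big(\frac s{s-\tau}\Big)\Big]^{s-\tau},
\end{equation}
see \cite{Kuo}. Inequality \eqref{eq:cbc} is the hypothesis on $\calZ$ in the theorems of \cite{GHW}. Their constants and their proofs use it with $s=\alpha-\frac12-\delta$, and we assume the same. No other property of $\calZ$ is needed.

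\subsection{Truncation to a continuous hyperbolic cross}\label{se:cross}

Throughout this subsection we assume that
\begin{equation}\label{eq:setting}
 \begin{gathered}
 \alpha>1,\qquad\delta\in(0,\alpha-1),\qquad\tau\in(0,\alpha-1-\delta],\qquad\nu>1,\qquad K=K_\nu,\\
 \text{and $\calZ$ satisfies \eqref{eq:cbc} for this $\tau$ and for }s=\beta:=\alpha-\tfrac12-\delta.
 \end{gathered}
\end{equation}
Observe that $r_\beta=r_\alpha\,\eta^{-1-2\delta}$ and $\sum_{\bk\in\Z^d}\eta(\bk)^{-1-2\delta}=\zd^2$. Since $r_\alpha\le\nu$ on $K$ and $\cc{\beta}\le\cc{\alpha}$, Lemma~\ref{le:main} with $s=\beta$ gives
\begin{equation}\label{eq:both}
 \err_2(g,\calC)\le\|g\|_{\calA_\beta}\,S\,\frac{\sqrt\nu}{L^{\beta-\tau}}\,\cc{\alpha}\,\CC(\beta,\tau)\,\mubar,
 \qquad S:=\Big(\sum_{\bk\in K}\eta(\bk)^{-1-2\delta}\Big)^{1/2}\le\zd.
\end{equation}

\subsubsection{Error analysis for weighted Wiener algebras}

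\begin{theorem}[{\cite[Theorem~3.8]{GHW}}]\label{th:W}
Assume \eqref{eq:setting} and let $g\in\calA_\alpha$. Then
\[
 \err_1(g,\calC)+\err_2(g,\calC)\le\|g\|_{\calA_\alpha}\bigg[\frac1{\sqrt\nu}+\frac{\sqrt\nu}{L^{\beta-\tau}}\,\cc{\alpha}\,\zd\,\CC(\beta,\tau)\bigg]\mubar.
\]
\end{theorem}

\begin{proof}
The first term comes from \eqref{eq:errs} and Lemma~\ref{le:trunc}. The second is \eqref{eq:both}, since $\|g\|_{\calA_\beta}\le\|g\|_{\calA_\alpha}$.
\end{proof}

\subsubsection{Error analysis for weighted Korobov spaces}

\begin{theorem}[{cf.\ \cite[Theorem~3.10]{GHW}}]\label{th:H}
Assume \eqref{eq:setting} and let $g\in H_\alpha$. Then, with $D$ from Lemma~\ref{le:trunc} and $M:=\min\big(\zd,\,5^{d/2}\nu^{1/(4\alpha)}\big)$,
\[
 \err_1(g,\calC)+\err_2(g,\calC)\le\|g\|_{H_\alpha}\bigg[D\,\frac{(1+\log\nu)^{\frac{d-1}2}}{\nu^{\frac12-\frac1{4\alpha}}}+\frac{M\sqrt\nu}{L^{\beta-\tau}}\,\cc{\alpha}\,\zd\,\CC(\beta,\tau)\bigg]\mubar.
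\]
\end{theorem}

\begin{proof}
The first term again comes from \eqref{eq:errs} and Lemma~\ref{le:trunc}. In \eqref{eq:both} we have $\|g\|_{\calA_\beta}\le\zd\|g\|_{H_\alpha}$ by the Cauchy--Schwarz inequality. Moreover $S\le M$, because $\eta\le\nu^{1/(2\alpha)}$ on $K$ and hence $S^2\le\nu^{1/(2\alpha)}\sum_{\bk\in\Z^d}\eta(\bk)^{-2}\le5^d\nu^{1/(2\alpha)}$.
\end{proof}

\begin{remark}
The bound in \cite[Theorem~3.10]{GHW} has an implicit constant depending on $\alpha$, $\bgamma$, $d$. In place of $M$ it has the factor $\nu^{1/(4\alpha)+\varepsilon}\,\widetilde C_{\bgamma,d}(\alpha,\varepsilon)$, where $\varepsilon>0$ and $\widetilde C_{\bgamma,d}(\alpha,\varepsilon)\ge1$. So the second entry of the minimum gives that theorem, uniformly in $\delta$, $\tau$ and $\varepsilon$. The first entry shows that the extra power of $\nu$ is unnecessary.

We write $1+\log\nu$ where \cite{GHW} has $\log\nu$. For $\nu$ bounded away from $1$ this affects only the constant. Near $\nu=1$ the correction is necessary if $d\ge2$. Indeed, for $N=1$, $c_1=1$, $g=\omega_{(2,0,\dots,0)}$ and $\nu<4$ we have $\err_1=1$, whereas the bound with $\log\nu$ tends to $0$ as $\nu\downarrow1$ and $L\to\infty$.
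\end{remark}

\begin{corollary}[{\cite[Corollaries~3.9 and~3.11]{GHW}}]\label{co:rates}
Let $\varepsilon>0$, and assume \eqref{eq:setting} with $\sigma:=\delta+\tau\le2\varepsilon$ and $\nu\asymp L^{\alpha-\frac12-\sigma}$. Then, with implicit constants independent of $L$, $g$ and the data,
\[
 \err_1(g,\calC)+\err_2(g,\calC)\lesssim
 \begin{cases}
  \mubar\,\|g\|_{\calA_\alpha}\,L^{-(\frac\alpha2-\frac14)+\varepsilon}&\text{for }g\in\calA_\alpha,\\[2pt]
  \mubar\,\|g\|_{H_\alpha}\,L^{-(\frac{\alpha-1}2+\frac1{8\alpha})+\varepsilon}\,(\log L)^{\frac{d-1}2}&\text{for }g\in H_\alpha.
 \end{cases}
\]
\end{corollary}

\begin{proof}
Here $L^{\beta-\tau}\asymp\nu$, so in both theorems the second term is at most a constant times the first. Insert $\nu$ into the first term, and note that $(\alpha-\frac12)(\frac12-\frac1{4\alpha})=\frac{\alpha-1}2+\frac1{8\alpha}$.
\end{proof}

\subsection{Truncation to a rectangle or a step hyperbolic cross}

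We used only $K\supseteq K_\nu$ to bound $\err_1$, and only $K\subseteq K_\nu$ to bound $\err_2$. Thus, if $K_{\nu_1}\subseteq K\subseteq K_{\nu_2}$, both theorems hold with $\nu_1$ in the first term and $\nu_2$ in the second, where $\nu_1$ may range as in Lemma~\ref{le:trunc}. Write $\rho_j:=\max(1,|k_j|^{2\alpha}/\gamma_j)$. The rectangle and the step hyperbolic cross of \cite{GHW} are the middle sets in
\[
 K_\nu\subseteq\big\{\bk:\max\nolimits_j\rho_j\le\nu\big\}\subseteq K_{\nu^d},\qquad
 K_{2^{m-d+1}}\subseteq\Big\{\bk:\sum\nolimits_j\lceil\log_2\rho_j\rceil\le m\Big\}\subseteq K_{2^m},
\]
where $m$ is a positive integer. The third inclusion holds because rounding up adds less than $d$ to the sum, and the others are obvious. This proves \cite[Theorems~3.13 and~3.20]{GHW} and the Korobov bound for the step hyperbolic cross. For the Korobov bound on the rectangle \cite[Theorem~3.15]{GHW}, we still have to remove the logarithm. To do so, cover the complement of the rectangle by the $d$ sets $\{\rho_j>\nu\}$. On each of them the sum of $1/r_\alpha$ factorizes, and \eqref{eq:tail} is needed only in dimension one.

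\section{Comparison to earlier error analyses}\label{se:comparison}

\subsection{Comparison to the original proof}

We share with \cite{GHW} the splitting \eqref{eq:split}, the reduction of $\err_1$ to a Fourier tail, the smoothness $\beta$ and inequality \eqref{eq:sub}. Three parts of the original argument are no longer needed.
\begin{itemize}
 \item \emph{The two multiplier estimates} \cite[Lemmas~3.5 and~3.6]{GHW}. They write the Fourier coefficients of $g\phi_K$ as a convolution, prove a decay estimate for each class, and sum it against the weights of $H_\beta$. We take the norm only of the polynomial $\omega_\bsm\phi_K$, and the single inequality \eqref{eq:both} serves both classes.
 \item \emph{The bound on the cardinality of the hyperbolic cross.} It is quoted from the literature in \cite{GHW}, and is the source of the factor $\nu^{1/(4\alpha)+\varepsilon}\,\widetilde C_{\bgamma,d}(\alpha,\varepsilon)$.
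 \item \emph{The decomposition of the tail by the support of $\bk$}, with a quoted asymptotic formula for each piece. One integral replaces both.
\end{itemize}
One could also bound $\|g\phi_K\|_{H_\beta}$ by the theorem that Korobov spaces are algebras \cite[Appendix~2]{NSW}, as An, Cai and Goda \cite{ACG} do for squares of trigonometric polynomials. That theorem needs a proof of its own, and its constant is at least $2^d$. It would therefore not give Theorem~\ref{th:W}, where $\cc{\alpha}=1$ for small weights.

\subsection{Comparison to lattice-based approximation}

The compressed sum in \eqref{eq:split} equals $\frac1N\sum_nc_n(A_Kg)(\bx_n)$, where $A_Kg$ is the Fourier partial sum over $K$ with coefficients computed by the lattice rule. Hence bounds for $\|g-A_Kg\|_\infty$ also bound the compression error. In $H_\alpha$ such bounds are known with higher exponents than in Corollary~\ref{co:rates}, but under other hypotheses. Kuo, Wasilkowski and Wo\'zniakowski \cite{KWW} approach the rate $\alpha(2\alpha-1)/(4\alpha-1)$ with lattices built from a criterion designed for approximation, see also \cite{KMN}. The analysis of \cite{KPV,BKUV} gives the rate $\frac\alpha2-\frac14$ for \emph{reconstructing} lattices, on which the monomials $\omega_\bk$, $\bk\in K$, are pairwise distinct. For $d\ge2$ this forces $\nu\lesssim L^\alpha$ \cite[Lemma~3.1]{BKUV}. Theorems~\ref{th:W} and~\ref{th:H}, by contrast, hold for every $\nu>1$ and assume only a small integration error.

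\begin{remark}
For $\nu$ slightly below $L^\alpha$, the aliasing argument of \cite{KPV,BKUV} also applies to the lattices of \cite{GHW}, and improves the rates. This is independent of the proof above. Let $\calZ$ be a rank-1 lattice that satisfies \eqref{eq:cbc} for some $s>1/2$ and all $\tau$, and let $K=K_\nu$ with $\nu=L^{\alpha-\sigma}$, $\sigma\in(0,\alpha)$. If $\omega_\bk=\omega_{\bk'}$ on $\calZ$ for distinct $\bk,\bk'\in K$, then \eqref{eq:sub} gives
\[
 1=|E(\omega_{\bk-\bk'})|\le\cc{s}\,e(H_s,\calZ)\sqrt{r_s(\bk)r_s(\bk')}\lesssim L^{-s+\tau}\nu^{s/\alpha}=L^{\tau-s\sigma/\alpha}.
\]
Taking $\tau<s\sigma/\alpha$, we see that $\calZ$ is reconstructing for large $L$. For a lattice, $E(\omega_\bh)=0$ unless $\bh\ne\boldsymbol0$ and $\omega_\bh=1$ on $\calZ$. So $E(\omega_\bsm\phi_K)$ vanishes for $\bsm\in K$ and has modulus at most $\mubar$ otherwise. Hence $\err_2(g,\calC)\le\mubar\sum_{\bsm\notin K}|\gh_\bsm|$, and Lemma~\ref{le:trunc} gives rates arbitrarily close to $\frac\alpha2$ in $\calA_\alpha$ and to $\frac\alpha2-\frac14$ in $H_\alpha$.
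\end{remark}

\end{document}
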